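# Sampling and k-Anonymization: A Short Proof of the Privacy Guarantee Behind SafePub

Claude

*Autonomous unpublished manuscript*

**Abstract:** SafePub protects microdata by sampling records with probability $\beta$, generalizing them and suppressing those which occur fewer than $k$ times. Its central theorem states that this procedure is $(\epsilon,d(k,\beta,\epsilon))$-differentially private for all $\epsilon\ge-\ln(1-\beta)$, where $d$ is the maximum of an infinite sequence of binomial tails. In this article, we give a short, self-contained proof. As in the underlying result of Li et al., the generalization scheme is fixed independently of the sample and suppressed records are deleted. The argument uses Bayes' rule and symmetry in place of calculations with binomial coefficients. It yields exactly the function $d$, under the strong, pointwise reading of differential privacy. For the usual additive definition, the same lemma removes the maximum altogether and gives the optimal $\delta$ in closed form. We also derive the guarantee for a scheme selected with pure differential privacy and applied to a fresh sample. Examples show that the published pseudocode of the complete algorithm does not meet its stated guarantee for all parameters.

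**Keywords:** Data privacy, differential privacy, k-anonymity, random sampling.

## 1 Introduction

Most differentially private mechanisms perturb their output. Li et al. [2] discovered that random sampling, followed by generalization and the removal of rare records, can take the place of noise. Bild, Kuhn and Prasser [1] developed this observation into the SafePub algorithm.

The main privacy result of [1] is the *smoothness property* (Theorem 11): one execution of sampling and anonymization satisfies a whole family of guarantees $(\epsilon,d(k,\beta,\epsilon))$, in which $d$ does not increase with $\epsilon$. Theorems 4 and 5 of [1] make $d$ computable and show that any target $\delta>0$ can be reached.

These proofs import their substance from [2], namely the privacy theorem itself (Theorem 3 in [1]), an intermediate formula from its proof, and a tail bound. The shortest other proof known to us is due to Bharadwaj and Cormode [3], and it yields only an upper bound on $d$. Both [2] and [3] write down the distribution of a published count and estimate quotients of binomial probabilities.

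### 1.1 Contributions and Outline

We ask instead how likely it is, given the output, that a particular record was sampled. If $j$ of $n$ interchangeable records have been published, the answer is $j/n$. By Bayes' rule, this number determines the privacy loss.

For a fixed scheme, with suppressed records deleted, this gives two results:

- We prove Theorems 3, 4, 5 and 11 of [1] from scratch and at full strength (Theorem 1).
- We ask the same question about the position of the $k$-th sampled record. For the additive definition and $\epsilon\ge-\ln(1-\beta)$, this gives a proof without a maximum or a tail estimate, and the optimal $\delta$ (Theorem 3).

Section 2 fixes the notation and Section 3 states the main theorem and the lemma behind it. Section 4 contains the proofs. Section 5 adds the selection of a scheme. Sections 6 and 7 discuss related work and summarize.

## 2 Background and Preliminaries

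### 2.1 The Mechanism

A dataset is a finite multiset of records. Two datasets are *neighbors* if one results from the other by adding a record. A *generalization scheme* is any function $g$ on records, and records with the same image form a *class*.

Fix $g$, an integer $k\ge1$ and $0<\beta<1$. The mechanism $\mathcal K=\mathcal K_g$ tosses an independent coin for each record and samples the record on heads, which has probability $\beta$. It applies $g$ to the sample, deletes all values occurring fewer than $k$ times, and publishes the remaining multiset. This is the mechanism of [2]. The placeholders by which [1] denotes removed records are not published, since the guarantee would be false if they were (see Appendix A).

### 2.2 Differential Privacy

In [1], $\delta$ bounds the probability that the factor $e^\epsilon$ is exceeded, whereas in [2] it is an additive term. We treat both readings. The first is also known as probabilistic differential privacy [9].

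**Definition 1 (Pointwise privacy).** Let $p$ and $q$ be the output distributions of a mechanism on two neighbors. An output $y$ is a *violation* if $p(y)>e^\epsilon q(y)$ or $q(y)>e^\epsilon p(y)$. The mechanism is *pointwise $(\epsilon,\delta)$-private* if, for all neighbors, the violations have probability at most $\delta$ under both $p$ and $q$.

**Definition 2 (Additive privacy).** A mechanism is *additively $(\epsilon,\delta)$-private* if $p(S)\le e^\epsilon q(S)+\delta$ for all neighbors, in either order, and all sets $S$ of outputs.

Splitting $S$ into violations and other outputs shows that Definition 1 implies Definition 2.

### 2.3 Parameters

Let $X_n$ be the number of heads among $n$ coins. For $\epsilon>0$ we use the quantities of [1]:

$$\gamma:=1-(1-\beta)e^{-\epsilon}\in(\beta,1),\qquad n_m:=\lceil k/\gamma-1\rceil,$$

$$a_n:=P[X_n>\gamma n],\qquad c_n:=e^{-n(\gamma\ln(\gamma/\beta)-(\gamma-\beta))},\qquad d(k,\beta,\epsilon):=\sup_{n\ge n_m}a_n .$$

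Thus $n_m$ is the largest integer with $\gamma n_m<k$. Since $\gamma<1$, we have $n_m\ge k$ and

$$k-1<\gamma n_m<k. \tag{1}$$

## 3 Overview of the Approach

**Theorem 1 (Main theorem).** *Let $g$ be a fixed scheme, $k\ge1$, $0<\beta<1$ and $\epsilon>0$.*

*(a) If $\epsilon\ge-\ln(1-\beta)$, then $\mathcal K$ is pointwise, and hence additively, $(\epsilon,d(k,\beta,\epsilon))$-private. No smaller $\delta$ is valid pointwise.*

*(b) The function $d(k,\beta,\epsilon)$ is non-increasing in $\epsilon$.*

*(c) The index $\tilde n:=\min\{n\ge n_m:c_n\le a_{n_m}\}$ exists, and $d(k,\beta,\epsilon)=\max\{a_{n_m},\dots,a_{\tilde n}\}$. Moreover, $d(k,\beta,\epsilon)\to0$ as $k\to\infty$.*

Part (a) contains Theorem 3 of [1], and part (c) is Theorems 4 and 5. SafePub sets $\beta=1-e^{-\epsilon_{anon}}$, so parts (a) and (b) apply to every $\epsilon\ge\epsilon_{anon}$ with the same $k$ and $\beta$. This is Theorem 11.

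Our only tool is the following form of Bayes' rule.

**Lemma 2.** *Let $\epsilon\ge-\ln(1-\beta)$, let $Y$ be a discrete random variable and let $R$ be an event of probability $\beta$. Put*

$$p(y):=P[Y=y],\qquad q(y):=P[Y=y\mid R^c],\qquad \pi(y):=P[R\mid Y=y].$$

*Then $q\le e^\epsilon p$ everywhere. Where $p(y)>0$, the difference $p(y)-e^\epsilon q(y)$ has the same sign as $\pi(y)-\gamma$.*

*Proof.* We have $(1-\beta)q(y)=P[Y=y,R^c]\le p(y)$, which gives the first claim. If $p(y)>0$, the middle term equals $(1-\pi(y))p(y)$. Dividing by $(1-\beta)e^{-\epsilon}=1-\gamma$ yields

$$e^\epsilon q(y)=\frac{1-\pi(y)}{1-\gamma}\,p(y).\qquad\square$$

## 4 Anonymization Operator

Throughout this section, $D_1=D_2\cup\{r\}$ are neighbors, $n\ge1$ is the size of the class of $r$ in $D_1$, and $R$ is the event that $r$ is sampled.

### 4.1 Proof of the Main Theorem

*Proof of (a).* Apply Lemma 2 to $Y=\mathcal K(D_1)$. Then $p$ and $q$ are the output distributions on $D_1$ and $D_2$, and a possible output $y$ is a violation exactly if $\pi(y)>\gamma$. There are two kinds of outputs.

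- *The output $y$ contains $j\ge k$ copies of $g(r)$.* Permuting the coins of the class does not change the output. Given $y$, its $n$ records are therefore equally likely to have been sampled, and these probabilities add up to $j$. Hence $\pi(y)=j/n$.
- *The output $y$ contains no copy of $g(r)$.* Removing $r$ from a sample with output $y$ leaves the output unchanged. Hence $q(y)\ge p(y)$, and $y$ is not a violation.

The probability of a violation on $D_1$ is thus exactly

$$b_n:=P[X_n\ge k\text{ and }X_n>\gamma n].$$

It is no larger on $D_2$, because $q<p$ at every violation. Every $n\ge1$ occurs for some pair of neighbors, so the optimal $\delta$ is $\sup_n b_n$.

By (1), we have $b_n=a_n$ for $n\ge n_m$, and $b_n\le P[X_{n_m}\ge k]=a_{n_m}$ for $n<n_m$. Consequently,

$$\sup_{n\ge1}b_n=d(k,\beta,\epsilon). \tag{2}$$

This proves (a). $\square$

*Proof of (b).* The derivation of (2) uses only (1), so it is valid for all $\epsilon>0$. Increasing $\epsilon$ increases $\gamma$ and cannot increase any $b_n$. $\square$

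*Proof of (c).* Markov's inequality for $(\gamma/\beta)^{X_n}$ gives

$$a_n\le(\gamma/\beta)^{-\gamma n}(1+\gamma-\beta)^n\le c_n .$$

The rate in the exponent of $c_n$ is $\int_\beta^\gamma\ln(x/\beta)\,dx>0$, so $c_n$ decreases to $0$. As $a_{n_m}\ge\beta^{n_m}>0$, the index $\tilde n$ exists, and $a_n\le c_{\tilde n}\le a_{n_m}$ for all $n\ge\tilde n$. Finally, $d(k,\beta,\epsilon)\le c_{n_m}\le c_k\to0$. $\square$

### 4.2 Removing the Maximum

Part (a) shows that $d$ is exact under Definition 1. Under Definition 2, the maximum and all of part (c) can be avoided. The reason is that the published count depends on the class size $n$ only through $n-N$, where the distribution of the noise $N$ does not depend on $n$.

**Theorem 3.** *Let $g$ be a fixed scheme, $\epsilon\ge-\ln(1-\beta)$ and $\nu:=\lfloor(k-1)/\gamma\rfloor+1$. The smallest $\delta$ for which $\mathcal K$ is additively $(\epsilon,\delta)$-private is*

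$$\delta^*=P[X_\nu\ge k]-e^\epsilon P[X_{\nu-1}\ge k].$$

*Moreover, $\delta^*\le a_{n_m}\le d(k,\beta,\epsilon)$.*

*Proof.* List the coins of the class of $r$, beginning with that of $r$, and continue with infinitely many independent coins. Let $N$ be the position of the $k$-th head.

A class of size $n$ is deleted if $n-N<0$. Otherwise, it is published with $k$ copies, plus one for each head among its remaining $n-N$ coins. The other classes are independent of this one and are the same in both datasets. For each set $S$ of outputs there is therefore a function $h:\mathbb Z\to[0,1]$ with

$$P[\mathcal K(D_1)\in S]=E\,h(n-N),\qquad P[\mathcal K(D_2)\in S]=E\,h(n-1-N).$$

Apply Lemma 2 to $Y=N$. An initial tail delays $N$ by one, so $q(t)=p(t-1)$. The two probabilities above thus equal $\sum_tp(t)h(n-t)$ and $\sum_tq(t)h(n-t)$. Since $q\le e^\epsilon p$, the second is at most $e^\epsilon$ times the first.

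Given $N=t\ge2$, the $k-1$ earlier heads are placed uniformly among $t-1$ positions, so $\pi(t)=(k-1)/(t-1)$. If $N=1$ is possible, then $\pi(1)=1$. Hence, for every possible $t$, we have $\pi(t)\ge\gamma$ exactly if $t\le\nu$. By the lemma,

$$P[\mathcal K(D_1)\in S]-e^\epsilon P[\mathcal K(D_2)\in S]\le\sum_{t\le\nu}\bigl(p(t)-e^\epsilon p(t-1)\bigr)=\delta^*,$$

where we used $P[N\le t]=P[X_t\ge k]$. Equality holds if $D_1$ consists of $\nu$ copies of $r$ and $S$ is the set of non-empty outputs.

Finally, $\gamma\nu\le k-1+\gamma<k$ implies $\nu\le n_m$. So $\delta^*\le P[X_{n_m}\ge k]=a_{n_m}$ by (1). $\square$

The two definitions can lead to different values. For $\beta=1/2$, $\epsilon=\ln2$ and $k=3$, we obtain $\delta^*=a_{n_m}=1/8$, whereas $d\ge a_5=3/16$.

## 5 Search Strategy

SafePub spends an additional budget $\epsilon_{search}$ on choosing $g$. The two budgets add up if the choice is independent of the sample from which the output is formed.

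**Corollary 4.** *Let $\mathcal A$ be an $(\epsilon_{search},0)$-private mechanism which selects one of finitely many schemes, and let $\epsilon\ge-\ln(1-\beta)$. Publishing $g=\mathcal A(D)$ together with $\mathcal K_g(D)$, computed with fresh coins, is pointwise $(\epsilon_{search}+\epsilon,\,d(k,\beta,\epsilon))$-private.*

*Proof.* The probability of $(g,y)$ is $P[\mathcal A(D)=g]\cdot P[\mathcal K_g(D)=y]$. Between neighbors, the first term changes by a factor of at most $e^{\epsilon_{search}}$. The second changes by a factor of at most $e^\epsilon$, unless $y$ is a violation for $\mathcal K_g$. Given $g$, this has probability at most $d(k,\beta,\epsilon)$ on either dataset. $\square$

These are the overall parameters claimed for SafePub. However, its pseudocode departs from the hypotheses in two ways. The search ends by comparing exact scores, and it uses the same sample as the release. Appendix A shows that Theorem 10 of [1] is false as printed because of the first departure. It also shows that, for large search budgets, the overall claim is false because of the second.

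Both problems are avoided by returning the last pivot of the search and then drawing a new sample. The search is then a sequence of exponential mechanisms [10], to which the composition argument of [1] applies.

## 6 Related Work

Theorem 1(a), including the set of violations and formula (2), goes back to Li et al. [2]. Their proof compares the output distributions through quotients of binomial probabilities, and the deleted class requires a quotient of two binomial sums. In our proof, one symmetry replaces the first calculation and the removal of $r$ replaces the second, so no probability mass function is evaluated. The deductions of (b) from (2), and of (c) from the Chernoff bound, follow [1]. We included them to make the proof complete.

Bharadwaj and Cormode [3] study the same mechanism under the name sample-and-threshold. They use a lemma on binomial quotients, a case distinction on the class size and the Chernoff–Hoeffding inequality, and obtain an exponential upper bound on $\delta$. The proof of Theorem 3 needs none of these steps and gives the exact value. They also suggest using the exact binomial tail at class size $k/\gamma$, and they describe sampling informally as negative noise. Theorem 3 provides precise versions of both remarks.

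Our tools are standard. The Bayesian view of differential privacy is developed by Kasiviswanathan and Smith [5]. Conditioning on whether one record is sampled is the usual first step in privacy amplification [2, 6]. The interchangeability of records is the idea behind crowd-blending privacy [4]. The variable $N$ is negative binomial, and deliberately added noise of this kind has been analyzed by Ghazi et al. [7] and by Case et al. [8]. We are not aware of an earlier reduction of sampling and suppression to such noise, or of the formula for $\delta^*$.

## 7 Summary and Discussion

For a fixed scheme and $\epsilon\ge-\ln(1-\beta)$, an observation breaks the bound $e^\epsilon$ exactly if it raises the probability that the added record was sampled above $\gamma$. For a published class this probability is $j/n$, which gives the guarantee of SafePub's anonymization operator with its exact constant. For the waiting time it is $(k-1)/(t-1)$, which gives the optimal additive guarantee. We have not determined which guarantee holds at the parameters recommended in [1] when the search and the release share a sample.

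## A Counterexamples to the Unrestricted Claims

None of the proofs above depends on this appendix. The examples refute even additive privacy. Let $k\ge2$.

In A.2 and A.3, each attribute is either kept or replaced by $*$, and $\top$ denotes the scheme which replaces all attributes. The search of [1, Figure 7] performs one step with the Group Size score. This score counts the surviving classes other than $*$, so $\top$ has score $0$.

### A.1 Publishing Placeholders

Suppose that each suppressed record is published as $*$. The output is non-empty with probability $0$ on the empty dataset and with probability $\beta$ on a dataset of one record. This forces $\delta\ge\beta$. A related leak through the sample size is noted in [3].

### A.2 Comparing Exact Scores

With one attribute, the only candidate is the identity scheme. The search returns it if its score is positive, and returns $\top$ otherwise. It therefore always returns $\top$ on $k-1$ copies of a record, and always returns the identity on $k$ copies. Hence it is not $(\epsilon_{search},0)$-private for any budget.

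### A.3 Reusing the Sample

With $m$ attributes, the candidates are the schemes $g_i$ which keep only attribute $i$. For each $i$, let $D_2$ contain $k-1$ records with value $0$ in attribute $i$. Let all other entries be non-zero and pairwise distinct, and let $D_1=D_2\cup\{(0,\dots,0)\}$.

On $D_2$, no value occurs $k$ times in a column, so no record other than $*$ is ever published.

On $D_1$, the scheme $g_i$ has score $1$ if all $k$ records with a $0$ in column $i$ are sampled, and score $0$ otherwise. Some scheme has score $1$ with probability $\beta(1-(1-\beta^{k-1})^m)$. In that case, the exponential mechanism selects such a scheme with probability at least $w/(w+m-1)$, where $w=e^{\epsilon_{search}/2}$. The search returns this scheme, with or without the final comparison. Applying it to the same sample publishes a record other than $*$.

Any valid guarantee $(\epsilon,\delta)$ must therefore satisfy

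$$\delta\ge\beta\bigl(1-(1-\beta^{k-1})^m\bigr)\frac{w}{w+m-1}.$$

The right-hand side approaches $\beta$ if first $m$ and then $\epsilon_{search}$ is chosen large. So no $\delta<\beta$ is valid for all dimensions and search budgets. A general warning against sharing a sample between mechanisms appears in [2, Section 2.6].
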